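\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Single-Layer Learning and Hierarchical Learning\\
when Width and Sample Size Grow Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Bayesian learning of the zero function by a three-layer tanh network
with $M$ inputs and $H$ hidden units. When the sample size $n$ tends to
infinity before the width does, Watanabe showed that the generalization error
has order $H/n$ if the input weights are frozen, and at most $H^{M/(M+1)}/n$
if they are learned.

We determine both errors up to constant factors, uniformly over all widths up
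to any power of $n$. The first law holds up to width $(\log n)^M$ and the
second up to width $(\log n)^{M+1}$, and each fails beyond its threshold. For
diverging widths below the thresholds we also find the exact leading
constants. The largest factor gained by learning the input weights has order
$(\log n)^{M/(M+1)}$, and the gain is bounded once $H\ge(\log n)^{M+1+\eps}$.
\end{abstract}

\section{Introduction}

Singular learning theory describes the Bayes generalization error of a fixed
model as $\lambda/n+o(1/n)$, where $\lambda$ is a real log canonical threshold
\cite{W09}. For three-layer networks, $\lambda$ was computed for
one-dimensional inputs in \cite{AW05,A09}, and upper bounds in general
dimension were given in \cite{W01,A13,K26}. Using \cite{W01}, Watanabe
\cite{W26} compared single-layer learning, where the input weights are drawn
at random and frozen, with hierarchical learning, where all weights are
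inferred. For the zero target, the ratio of the two errors diverges with the
width $H$.

The comparison in \cite{W26} is stated for $H\ll n$, but its proof fixes $H$
and lets $n\to\infty$. The same order of limits underlies the other results
above. Even the exact value of $\lambda$ would not say how large $n$ has to be,
and so would not give the error of a network whose width grows with the
sample. Joint limits have been studied when the input dimension also diverges
\cite{NB26}, which is a different regime.

In this paper the input and output dimensions are fixed, and we obtain
matching upper and lower bounds for both errors at every width up to a power
of $n$. The bounds hold at each sample size, without averaging over $n$.

Integrating out the output weights and shrinking all input weights to a common
scale is the idea of \cite{W01}. We also use Stein's identity \cite{S81},
sample compression \cite{LW86}, and the relation between determinants and
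Chebyshev constants \cite{Z75}. Lemma~\ref{lem:double} adapts Demailly's use
of $L^2$ extension \cite{D92}, and is a quantitative relative of the
containment theorem for symbolic powers in \cite{ELS}. The scale $(\log n)^M$
is familiar from the Kolmogorov widths of analytic functions \cite{BN}.

\section{Two Generalization Errors}

The setting is that of \cite{W26}. The inputs $X_1,\dots,X_n$ are uniform on
the cube $[-1,1]^M$, the outputs $Y_1,\dots,Y_n$ are standard normal in
$\RR^N$, and all are independent. The learning machine is
\[
p(y|x,a,b)=(2\pi)^{-N/2}e^{-|y-f(x)|^2/2},\qquad
f(x)=\sum_{h=1}^H a_h\tanh(b_h\cdot x),
\]
with independent standard normal priors on $a_h\in\RR^N$ and $b_h\in\RR^M$.
We write $\mu$ for the standard normal law on $\RR^M$.

In single-layer learning ($i=1$), $b$ is drawn from $\mu^H$, and
$\langle\cdot\rangle$ denotes the posterior average over $a$ given $b$. In
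hierarchical learning ($i=2$), $\langle\cdot\rangle$ denotes the posterior
average over $(a,b)$. In both cases the generalization error is
\[
G_i(n)=\EE\,{\rm KL}\bigl(q\,\big\|\,\langle p(\cdot|X,a,b)\rangle\bigr),
\]
where $q$ is the standard normal density and $X$ is a new input. Probabilities
and $\EE$ refer to the joint law of the data and of a parameter drawn in this
way. The average over the training outputs alone is denoted by $\EE_Y$.

\section{Main Result}

Put $L=\log n$. Let $\omega(u)=(\log(e+u))^{(M-1)/2}$ if $M\ge2$, and
$\omega(u)=1+\log\log(e+u)$ if $M=1$. Define
\[
d_1=\begin{cases}H,&H\le L^M,\\ L^M\omega(H/L^M),&H>L^M,\end{cases}
\qquad
d_2=\begin{cases}H^{M/(M+1)},&H\le L^{M+1},\\
L^M\omega(H/L^{M+1}),&H>L^{M+1}.\end{cases}
\]

\begin{theorem}\label{thm}
Fix $M,N\ge1$ and $\gamma\ge1$. There are constants $c,C,n_0>0$ such that, for
all $n\ge n_0$ and $1\le H\le n^\gamma$,
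\begin{equation}\label{eq:order}
c\,\frac{d_i}{n}\le G_i(n)\le C\,\frac{d_i}{n}\qquad(i=1,2).
\end{equation}
Moreover, as $n\to\infty$,
\begin{align}
nG_1(n)&\sim \frac{NH}{2}&&\text{if }H=o(L^M),\label{eq:G1}\\
nG_2(n)&\sim\alpha_*(M)\,H^{\frac M{M+1}}N^{\frac1{M+1}}
&&\text{if }H\to\infty,\ H=o(L^{M+1}),\label{eq:G2}
\end{align}
where
\[
\alpha_*(M)=\frac{M+1}{2}\left(\frac1{2\,(M+1)!}\right)^{\frac1{M+1}}.
\]
\end{theorem}

The two thresholds cannot be raised. By eq.(\ref{eq:order}), $nG_1=o(H)$ if
$H/L^M\to\infty$, and $nG_2=o(H^{M/(M+1)})$ if $H/L^{M+1}\to\infty$.

Theorem 2 of \cite{W26} gives eq.(\ref{eq:G1}) and an upper bound in place of
eq.(\ref{eq:G2}), both with $n\to\infty$ taken first. Its constant is
$\alpha(M)=\frac M2(2/(M-1)!)^{1/(M+1)}$, and
\[
\bigl(\alpha(M)/\alpha_*(M)\bigr)^{M+1}=4M^2(1+1/M)^{-M}>1 .
\]
For example, $\alpha(2)\approx1.26$ and $\alpha_*(2)\approx0.66$. In that
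order of limits, $\alpha_*$ can also be extracted as an upper bound from
\cite{W01,A13,K26}, and $\alpha_*(1)=1/2$ agrees with \cite{AW05}. The main
content of Theorem~\ref{thm} is the two-sided control in the joint limit.
Dividing $d_1$ by $d_2$ gives the following comparison.

\begin{corollary}\label{cor}
For $H\le n^\gamma$, the maximum of $G_1(n)/G_2(n)$ over $H$ has order
$L^{M/(M+1)}$, and this order is attained at $H\asymp L^M$. For each $\eps>0$
the ratio is bounded on $H\ge L^{M+1+\eps}$. For $M\ge2$ it diverges if and
only if $H\to\infty$ and $H\le L^{M+1+o(1)}$.
\end{corollary}

Section~\ref{sec:dim} contains the estimates common to both methods. The
theorem is proved in sections \ref{sec:single} and \ref{sec:hier}.

\section{Effective Dimension of the Basis Functions}\label{sec:dim}

It suffices to argue along a sequence of pairs $(n,H)$ with $n\to\infty$ on
which $H$, $H/L^M$ and $H/L^{M+1}$ converge in $[0,\infty]$. Positive
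constants $c,C$ may change from line to line. They do not depend on $n$, the
data or the parameters, and $o(1)$ terms are uniform in the data and the
parameters. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$.

\subsection{Notation and elementary facts}

For $\beta\in\RR^M$ let $\phi_\beta=(\tanh(\beta\cdot X_j))_{j\le n}\in\RR^n$,
and put $\xi_g(\beta)=g\cdot\phi_\beta$. For a set $I$ of hidden units define
\begin{align*}
K_I&=\textstyle\sum_{h\in I}\phi_{b_h}\phi_{b_h}^T,& P_I&=K_I(1+K_I)^{-1},\\
\Phi_I&=\log\det(1+K_I),& s_I(\beta)&=\phi_\beta^T(1+K_I)^{-1}\phi_\beta .
\end{align*}
The subscript is omitted when $I$ contains all units. We call $\tr P$ the
effective dimension. As $I$ grows, $P_I$ and $\Phi_I$ increase and $s_I$
decreases. With $g$ ranging over either $\RR^n$ or $\CC^n$,
\begin{gather}
s_I(\beta)=\max\Bigl\{|\xi_g(\beta)|^2:\
|g|^2+\sum_{h\in I}|\xi_g(b_h)|^2\le1\Bigr\},\label{eq:dual}\\
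\tr P_I=\sum_{h\in I}s_I(b_h),\qquad
s_I(b_h)=\frac{s_{I\setminus h}(b_h)}{1+s_{I\setminus h}(b_h)}\quad(h\in I).
\label{eq:lev}
\end{gather}
In particular, $\tr P_I$ is subadditive in $I$.

Adding a unit $h$ to $I$ increases $\Phi_I$ by $\log(1+s_I(b_h))$, so
$\Phi\le H\log(1+n)$. Given disjoint sets $I,O$ and $\delta>0$, start from
$S=\emptyset$ and keep adding units $h\in O$ with $s_{I\cup S}(b_h)>n^\delta$.
This greedy procedure ends with a set $S\subset O$ such that
\begin{equation}\label{eq:greedy}
|S|\le\frac{\Phi_{I\cup O}-\Phi_I}{\delta L},\qquad
s_{I\cup S}(b_h)\le n^\delta\quad(h\in O).
\end{equation}

The region
\[
\Omega=\bigcup_{t\in\RR}\{\zeta\in\CC:|\zeta-t|\le(1+|t|)/2\}
\]
has positive distance from the poles of $\tanh$, so $\tanh$ is bounded on it.
Truncating the Chebyshev series of $s\mapsto\tanh(\sqrt MRs)$ therefore gives,
for $R\ge1$ and $|\beta|\le R$, a polynomial $p_\beta$ of degree at most $k$
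with
\begin{equation}\label{eq:poly}
|\tanh(\beta\cdot x)-p_\beta(x)|\le CRe^{-ck/R}.
\end{equation}
This holds on the cube and for complex $x$ with $|x|\le c/R$. For
$R_0=L^{M+1}$ and $k_0=\lceil L^{M+3}\rceil$ the error is negligible. We call
$b$ \emph{moderate} if $\max_h|b_h|\le R_0$.

Write $\|p\|_n^2=n^{-1}\sum_j p(X_j)^2$. We call the design $(X_j)$
\emph{good} if $|\|p\|_n^2-\EE_X p(X)^2|\le n^{-1/4}\EE_X p(X)^2$ for all
polynomials of degree at most $k_0$. The orthonormal Legendre basis of this
space has at most $L^C$ elements, each bounded by $L^C$. By Hoeffding's
inequality, bad designs have negligible probability. For a good design,
\begin{equation}\label{eq:nik}
\|p\|_\infty\le L^C\|p\|_n\qquad(\deg p\le k_0).
\end{equation}
Hence a linear functional $\ell$ on the polynomials of degree at most
$k\le k_0$, with $|\ell(p)|\le B\|p\|_\infty$, has a representation
\begin{equation}\label{eq:rep}
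\ell(p)=\sum_jg_jp(X_j),\qquad |g|\le BL^Cn^{-1/2}.
\end{equation}

\subsection{Upper bounds}

Let $w(R)=R^{M-1}$ for $M\ge2$, and $w(R)=\log(eR)$ for $M=1$. Put
\[
D(t)=\frac1{2\,M!}\Bigl(\frac L{2t}\Bigr)^M,\qquad
\Psi(t)=\frac{L\,D(t)}{M+1}.
\]
From now on $\alpha$ denotes a multi-index in $\mathbb Z_{\ge0}^M$ with
$|\alpha|$ odd. If $t=o(L)$, Riemann sums give
\begin{equation}\label{eq:riem}
\#\{\alpha:2t|\alpha|\le L\}\sim D(t),\qquad
\sum_\alpha(L-2t|\alpha|)_+\sim\Psi(t).
\end{equation}
Let $\Pi_V$ be the orthogonal projection onto $V\subset\RR^n$. Let $V_k$
consist of the vectors $(p(X_j))_j$, where $p$ is an odd polynomial of degree
less than $k$.

\begin{lemma}\label{lem:upper}
The following hold for every design.

(a) If $|b_h|\le R$ on $I$, where $1\le R\le R_0$, then
$\tr P_I\le CL^Mw(R)$ and $\Phi_I\le CL^{M+1}w(R)$.

(b) If $|b_h|\le e^{-t}$ on $I$, where $t\ge\log(4M)$, then
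\begin{equation}\label{eq:tail}
\tr(\Pi_{V_k^\perp}K_I)\le CnH(Me^{-2t})^k
\end{equation}
and $\Phi_I\le CL(1+L/t)^M$. If also $t\to\infty$, $t=o(L)$ and $H=n^{o(1)}$,
then $\tr P_I\le(1+o(1))D(t)$ and $\Phi_I\le(1+o(1))\Psi(t)$.
\end{lemma}

\begin{proof}
The eigenvalues of $K_I$ are at most $nH$. For any subspace $V$, those after
the largest $\dim V$ have sum at most $\tr(\Pi_{V^\perp}K_I)$.

For (a), it thus suffices to approximate all $\tanh(\beta\cdot x)$,
$|\beta|\le R$, within $1/(nH)$ from one space of dimension $CL^Mw(R)$. On
$|x|\le1/(2R)$ use Taylor polynomials of degree $CL$. On a dyadic shell
$r\le|x|\le2r$ write $x=\rho\theta$ with $|\theta|=1$, and
$s=\theta\cdot\beta/|\beta|$. The number $|\beta|\rho s$ stays in $\Omega$ for
complex $\rho$ within $cr$ of $[r,2r]$ and complex $s$ within $c/(1+rR)$ of
$[-1,1]$. So a Chebyshev truncation of degree $CL$ in $\rho$ and $CL(1+rR)$ in
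$s$ has the required accuracy. Polynomials of degree at most $k$ on the sphere
form a space of dimension $O(k^{M-1})$. The shell therefore contributes
$CL^M(1+rR)^{M-1}$, and we sum over the shells.

In (b), eq.(\ref{eq:tail}) is Taylor's theorem, and $k=\lceil CL/t\rceil$
gives the first bound on $\Phi_I$. List the eigenvalues of $K_I$ in decreasing
order, padded with zeros, as $\lambda_\alpha$ with $|\alpha|$ nondecreasing.
Then
\begin{equation}\label{eq:eig}
\lambda_\alpha\le\bar\lambda_\alpha:=CnH(Me^{-2t})^{|\alpha|}.
\end{equation}
Under the additional assumptions, eq.(\ref{eq:riem}) shows that
$\sum\bar\lambda_\alpha/(1+\bar\lambda_\alpha)\sim D(t)$ and
$\sum\log(1+\bar\lambda_\alpha)\sim\Psi(t)$.
\end{proof}

For $u\ge1$ let $R(u)=C\sqrt{\log(e+u)}$, with $C\ge1$ so large that
$\mu(|\beta|>R(u))\le1/(2u)$. Then $w(R(u))\asymp\omega(u)$. For every design,
\begin{equation}\label{eq:Z0}
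Z_0:=\int e^{-N\Phi/2}\,d\mu^H\ge e^{-CLd_2}.
\end{equation}
Indeed, if $H\le L^{M+1}$, restrict all $|b_h|$ to be at most $e^{-t}$ with
$t=\log(4M)LH^{-1/(M+1)}$. This set has mass at least $e^{-CHt}$, and
Lemma~\ref{lem:upper}(b) applies. Otherwise restrict them to be at most
$R(H/L^{M+1})$. This set has mass at least $e^{-L^{M+1}}$, and
Lemma~\ref{lem:upper}(a) applies.

\subsection{Generalization error and effective dimension}

Let $Y$ be the $n\times N$ matrix of training outputs. Quadratic forms such as
$Y^TPY$ are summed over its columns. Given $b$ and the data, the columns of
${\bf f}=(f(X_j))_j$ are independent and normal with covariance $P$, and
${\bf f}$ has mean $PY$. The likelihood ratio against the true distribution,
integrated over $a$, equals
\begin{equation}\label{eq:lik}
\exp(-N\Phi/2+Y^TPY/2).
\end{equation}
Its integral over $b$ is at least $Z_0$, and a likelihood ratio has mean one.
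Thus, in hierarchical learning,
\begin{equation}\label{eq:crude}
\EE_Y\langle F\rangle\le Z_0^{-1}\,\EE_{\rm prior}F
\end{equation}
for every $F\ge0$ that does not depend on $Y$. In single-layer learning the
same holds given $b$, with $(1+n)^{-NH/2}$ in place of $Z_0$.

\begin{lemma}\label{lem:stein}
Let $V\subset\RR^n$ be a subspace of dimension at most $d$ that depends only
on the design and, if $i=1$, on $b$. Then
\[
\frac Nd\bigl(\EE\tr(\Pi_VP)\bigr)^2-o(1)\le 2nG_i(n)\le N\,\EE\tr P+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix the new input $x$, and put $\bar f=\langle f(x)\rangle$ and
$\eta^3=\langle|f(x)|^3\rangle$. We claim that the divergence at $x$ is
$|\bar f|^2/2+O(\eta^{5/2})$. It is at most $\eta^2/2$ by convexity, so we may
assume $\eta\le1/2$. It equals $-\EE_y\log(W_0+W_1)$, where $y\sim q$, and
$W_0,W_1$ are the contributions of $|f|\le1$ and $|f|>1$ to
$\langle e^{y\cdot f-|f|^2/2}\rangle$. We have
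\[
W_0=1+y\cdot\bar f+O(\eta^2e^{C|y|}),\quad W_0\ge ce^{-|y|},\quad
1-\EE_yW_0=\EE_yW_1\le\eta^3.
\]
Expanding the logarithm to second order gives
$-\EE_y\log W_0=|\bar f|^2/2+O(\eta^3)$. Bound $\log(1+W_1/W_0)$ by
$Ce^{|y|}W_1$ when $|y|\le\frac12\log(1/\eta)$, and by $W_1+C+|y|$ otherwise.
Its mean is $O(\eta^{5/2})$, which proves the claim.

\emph{Step 2.} Consider the event that the design is bad, or $b$ is not
moderate, or $|a|>nH$. Its contribution to $\EE(1+\|f\|_\infty)^4$ is
negligible. This follows from $\|f\|_\infty\le\sqrt H|a|$, Gaussian tails,
eq.(\ref{eq:crude}) and $Ld_2=o(R_0^2)$. For $i=1$ we also use that $b$ has
its prior law. Outside this event, $f$ is negligibly close to a polynomial of
degree at most $k_0$. Let $\Pi$ project onto the value vectors of such
polynomials, so that $\Pi$ has rank at most $L^C$. By eq.(\ref{eq:poly}),
\begin{equation}\label{eq:Pi}
P^2\preceq P\preceq2\Pi+n^{-2}\qquad\text{for moderate }b.
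\end{equation}
The conditional law of ${\bf f}$ and eq.(\ref{eq:nik}) now give
$\EE\|f\|_\infty^3\le n^{-3/2+o(1)}$. So the error in Step 1 has mean
$o(1/n)$. Applying the definition of a good design to the polynomial part of
$\langle f\rangle$, we obtain
\[
2nG_i(n)=\EE|{\bf m}|^2+o(1),\qquad {\bf m}=\langle{\bf f}\rangle .
\]

\emph{Step 3.} The Jacobian of $Y\mapsto{\bf m}$ is the posterior covariance
$\Sigma$ of ${\bf f}$, and $\Sigma\succeq\langle P\rangle\otimes1_N$. Stein's
identity gives
\[
\EE_Y\langle Y^TPY\rangle=\EE_Y[Y\cdot{\bf m}]=\EE_Y\tr\Sigma
=\EE_Y\bigl[\langle N\tr P+|PY|^2\rangle-|{\bf m}|^2\bigr].
\]
Since $P^2\preceq P$, the upper bound follows. Bessel's inequality for the
entries of $Y$, followed by Stein's identity, gives
\[
\EE_Y|{\bf m}|^2\ge\|\EE_Y\Sigma\|_{HS}^2\ge N\|\EE_Y\langle P\rangle\|_{HS}^2
\ge\frac Nd\bigl(\EE_Y\langle\tr\Pi_VP\rangle\bigr)^2 .
\]
Jensen's inequality completes the proof.
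\end{proof}

\subsection{Localized networks}

The next lemma turns a local holomorphic function into a mixture of tanh units
that is small away from one pair of points. Put $\varrho=1/(8\sqrt M)$.

\begin{lemma}\label{lem:local}
Let $A$ be a real $M\times M$ matrix, and let $z_0\in\RR^M$ satisfy
$0<|Az_0|\le1$. Let $\psi$ be holomorphic with $|\psi|\le1$ on the ball
$|\zeta|<\varrho$ in $\CC^M$. Let $J\ge1$ and $0\le\kappa\le J$ be integers.
There is a complex measure $\nu$ on $\{v\in\RR^M:|v|\le2\|A\|\}$, of total
variation at most $e^{C_1J}$ with $C_1=C_1(M)$, such that
$F(z)=\int\tanh(v\cdot z)\,d\nu(v)$ satisfies the following for real $z$ with
$|Az|\le e^J$.

(i) $|F(z_0)|\ge\frac12(|Az_0|/2)^{\kappa+1}|\psi(0)|-e^{-J}$.

(ii) $|F(z)|\le C|Az|^\kappa+e^{-J}$.

(iii) $|F(z)|\le e^{-J}$ if each of the points $A(\pm z-z_0)$ is outside the
ball or is a zero of $\psi$.
\end{lemma}

\begin{proof}
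In this proof $i$ is the imaginary unit. Put $t=Az$, $t^0=Az_0$ and
\[
\chi_j=\frac{t_j-t_j^0}{1-it_j}=i-\frac{i+t^0_j}{1-it_j},\qquad
\text{so that}\quad t_j-t_j^0=\frac{\chi_j(1-it_j^0)}{1+i\chi_j}.
\]
For real $z$ we have $|\chi_j|^2\le2$. As a function of $\chi$,
$\psi(t-t^0)$ is holomorphic and bounded by $1$ on the polydisc of radius
$c_0=\varrho/(4\sqrt M)$. Let $p$ be its Taylor polynomial of degree $CJ$. The
coefficients of $p$ have absolute sum $e^{O(J)}$, and the error is at most
$e^{-J}/2$ on the polydisc of radius $c_0/4$. Put
\[
F_0=p(\chi)\bigl(1-|\chi|^2/(4M)\bigr)^{C'J},
\]
with the integer $C'$ so large that $|F_0(z)|\le e^{-J}/2$ for all real $z$
with $\chi$ outside the smaller polydisc. Then $F_0(z_0)=\psi(0)$ and
$|F_0|\le2$ on $\RR^M$. Also $|F_0(\pm z)|\le e^{-J}/2$ for $z$ as in (iii).

Let $\sigma(r)=r/(1+r^2)={\rm Im}(1-ir)^{-1}$ and
$\sigma_0(z)=\sigma(t\cdot t^0/|t^0|)$. One of the numbers
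$|F_0(z_0)\pm F_0(-z_0)|$ is at least $|\psi(0)|$. Hence the odd part of
either $\sigma_0^\kappa F_0$ or $\sigma_0^{\kappa+1}F_0$ satisfies (i)--(iii),
with $e^{-J}/2$ to spare.

Both functions are linear combinations of products of $k=O(J)$ factors
$(1-i\lambda_j\cdot t)^{-1}$, where $\lambda_j\in\RR^M$ and $|\lambda_j|\le1$.
The coefficients have absolute sum $e^{O(J)}$. It remains to approximate the
odd part of one product within $e^{-C''J}$, for a prescribed $C''$, using
total variation $e^{O(J)}$. This takes three steps.

First, by Feynman's parameter formula, the product is the average of
$(1-ir)^{-k}$, where $r=\lambda\cdot t$ and $\lambda$ is a convex combination
of the $\lambda_j$ with weights uniform on the simplex.

Second, $(1-ir)^{-k}$ is, up to sign, the coefficient of $(s-1)^{k-1}$ in
$(s-ir)^{-1}$. For real $r$, the Taylor polynomial of degree $d\ge k$ has
error at most $100^{-d}$ on $1\le s\le1.01$. Lagrange interpolation at $d+1$
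equidistant nodes of this interval recovers its coefficient, with weights of
absolute sum at most $(4e)^d100^k$. Take $d$ to be a large multiple of $J$.

Third, the odd part of $(s-ir)^{-1}$ is $i\sigma(r/s)/s$. The partial fraction
expansion of $\tanh$ and its M\"obius inversion read
\[
\tanh\frac{\pi r}2=\frac4\pi\sum_{j\text{ odd}}\frac{\sigma(r/j)}j,\qquad
\sigma(r)=\frac\pi4\sum_{j\text{ odd}}\frac{\mathfrak m(j)}j\tanh\frac{\pi r}{2j},
\]
where $\mathfrak m$ is the M\"obius function. Stopping at $j\le Q$ gives error
$O(|r|/Q)$ and total variation $O(\log Q)$. Since $|r|\le e^J$, a value
$Q=e^{O(J)}$ suffices. The weights used are $v=\pi A^T\lambda/(2sj)$.
\end{proof}

We quote the following propagation of smallness, due to Vessella \cite{V99};
see \cite[Theorem 4]{AEWZ}. Given $r,v>0$, there are $C$ and $\theta\in(0,1)$
with this property. Let $\xi$ be real on $\RR^M$, and holomorphic with
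$|\xi|\le B$ within distance $1/(2\sqrt M)$ of $\RR^M$. If a subset $E$ of a
real ball of radius $r$ has volume at least $v$, then
$|\xi|\le C(\sup_E|\xi|)^\theta B^{1-\theta}$ on that ball.

\begin{lemma}\label{lem:wide}
Let $E=\{\beta:s(\beta)\le\sqrt n\}$ and $i\in\{1,2\}$.

(a) If $\mu(E)\ge v$ with probability at least $1/2$, for a constant $v>0$,
then $nG_i(n)\ge cL^M$.

(b) If $\mu(E)\ge1-u^{-1/2}$ with probability at least $1/2$, where
$u\to\infty$ and $u\le n^\gamma$, then $nG_i(n)\ge cL^M\omega(u)$.
\end{lemma}

\begin{proof}
In (a) put $R=1$. The set $E$ has volume at least $c$ inside a fixed ball
about the origin of radius at least $2$. In (b) put $R=\frac14\sqrt{\log u}$.
In any unit ball with center in $|\beta|\le2R$, the complement of $E$ has
volume at most $Ce^{(2R+1)^2/2}u^{-1/2}=o(1)$. For real $g$ as in
eq.(\ref{eq:dual}), we have $|\xi_g|\le n^{1/4}$ on $E$, and we may take
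$B=C\sqrt n$. Thus in both cases, with probability at least $1/2$,
\begin{equation}\label{eq:weak}
s(\beta)\le n^{1-\theta}\qquad(|\beta|\le2R)
\end{equation}
for a constant $\theta>0$.

Choose at least $cw(R)$ pairs $(x_l,A_l)$ with $\|A_l\|\le R$ and
$|A_lx_l|=1/2$, such that the cells $\pm\{z:|A_l(z-x_l)|<1/4\}$ are disjoint
subsets of the unit ball. For $M=1$, take $A_l=4^l\le R$, $l\ge0$, and
$x_l=4^{-l}/2$. For $M\ge2$, take $|x_l|=1/2$ on lines with mutual angles at
least $2/R$, and let $A_l$ act as $1$ on $x_l$ and as $R$ on $x_l^\perp$. In
the cell about $x_l$ place the grid
\[
x_l+A_l^{-1}\frac{\varrho}{k\sqrt M}\{0,\dots,k-1\}^M,\qquad
k=\lfloor c'L\rfloor .
\]

For a grid point $z$, apply Lemma~\ref{lem:local} with $A=A_l$, $z_0=z$,
$\kappa=0$, and $J$ a large multiple of $k$. Take for $\psi$ the tensor
Lagrange polynomial of $z$ in its own grid, divided by $C^k$. Normalizing and
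taking real parts gives a mixture $F_z$ with weights in $|v|\le2R$. It
satisfies $F_z(z)=1$ and $|F_z|\le e^{-k}$ at all other grid points of all
cells. Its total variation is at most $e^{Ck}\le n^{\theta/4}$ for small $c'$.

Let $F=\sum c_zF_z$ with $\max|c_z|=1$, and let ${\bf F}=(F(X_j))_j$. There
are at most $L^C$ grid points, so $\|F\|_\infty\ge1/2$. For a good design,
eq.(\ref{eq:poly}) and eq.(\ref{eq:nik}) give $|{\bf F}|^2\ge n^{1-o(1)}$.
These vectors therefore span a space $V$ whose dimension is the number of grid
points, which is at least $cL^Mw(R)$. Under eq.(\ref{eq:weak}), the triangle
inequality gives ${\bf F}^T(1+K)^{-1}{\bf F}\le n^{1-\theta/2+o(1)}$. Hence
$\tr(\Pi_VP)\ge\frac12\dim V$, and Lemma~\ref{lem:stein} applies.
\end{proof}

\subsection{A sharp lower bound for the determinant}

\begin{lemma}\label{lem:vol}
Fix $\delta,\eps\in(0,1)$. Let $t\to\infty$ and $t=o(L)$, and let the design
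be good. If $s_I\le n^\delta$ on a set $E$ with $\mu(E)\ge e^{-Mt}$, then
\[
\Phi_I\ge\bigl((1-\delta)^{M+1}-o(1)\bigr)\Psi(t).
\]
If also $|\beta|\ge e^{-(1-\eps)t}$ on $E$, the right side may be multiplied
by $1+c_\eps$, where $c_\eps>0$ depends only on $\eps$ and $M$.
\end{lemma}

\begin{proof}
\emph{Step 1: polynomials on $E$.} Shrink $E$ and permute coordinates so that
$|\beta|\le t$ and $|\beta_1|=\max_j|\beta_j|$ on $E$, while its volume
satisfies $|E|\ge ce^{-Mt}$. Put $E_M=E$. Given $E_j\subset\RR^j$, let
$E_{j-1}\subset\RR^{j-1}$ be the set over which the fiber of $E_j$ has length
at least $r_j$. We can choose $r_j\le2t$ so that $r_j|E_{j-1}|\ge|E_j|/(Ct)$.
Indeed,
\[
|E_j|=\int_0^{2t}|\{\text{fiber length}\ge r\}|\,dr,
\]
the range $r<e^{-Ct}$ contributes at most half, and $\int dr/r=O(t)$ over the
rest. Put $r_1=|E_1|$, and write $\min(r_j,1)=e^{-\tau_jt}$. Then
$\tau_j\ge0$ and $\sum\tau_j\le M+o(1)$.

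P\'olya's inequality \cite{P28} states that a real monic polynomial of degree
$j$ has supremum norm at least $(r/4)^j$ on any real set of measure $r$. Order
monomials lexicographically, with $\beta_M$ most significant. If $p$ is an odd
polynomial with leading term $\beta^\alpha$, applying the inequality to
$\beta_M,\dots,\beta_1$ in turn gives
\begin{equation}\label{eq:cheb}
\sup_E|p|\ge c^{|\alpha|}e^{-t\,\tau\cdot\alpha}.
\end{equation}
The inequality of arithmetic and geometric means gives $\prod\tau_j\le1+o(1)$.

Under the additional hypothesis, $|\beta_1|\ge\rho:=e^{-(1-\eps)t}/\sqrt M$ on
$E_1$. Since $p$ is odd, the polynomial in the last application has the form
$p_1(\beta_1^2)$ or $\beta_1p_1(\beta_1^2)$. The image of $E_1$ under squaring
has measure at least $\rho r_1$. So eq.(\ref{eq:cheb}) remains true after
$\tau_1$ is replaced by $\min\{\tau_1,(\tau_1+1-\eps)/2\}$. On the compact
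simplex $\sum\tau_j\le M$, the original product equals $1$ only at
$(1,\dots,1)$, and there the replacement lowers it. Thus the new product is at
most $(1+c_\eps)^{-1}+o(1)$.

In either case, now increase every $\tau_j$ by a fixed $\eta>0$. This
preserves eq.(\ref{eq:cheb}). Let
$\Lambda=\{\alpha:2t\,\tau\cdot\alpha\le(1-\delta)L\}$. On $\Lambda$ we have
$|\alpha|=O(L/t)$, and so $(Ct)^{|\alpha|}=n^{o(1)}$.

\emph{Step 2: realizing monomials.} Use eq.(\ref{eq:poly}) with $R=t$ and
$k=\lceil CtL\rceil\le k_0$, so that the error is at most $n^{-3}$. The
coefficient of $x^\alpha$ in $\tanh(\beta\cdot x)$ is $c_\alpha\beta^\alpha$,
where $|c_\alpha|\ge c^{|\alpha|}$ by the partial fraction expansion. By
Cauchy's estimate, the same coefficient of $p_\beta$ differs from it by at
most $n^{-3+o(1)}$.

Bernstein's growth estimate, applied in each variable, bounds any polynomial
$p$ of degree at most $k$ by $e^{Ck/t^2}\|p\|_\infty$ on the polydisc of
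radius $t^{-2}$. So the functional taking the coefficient of $x^\alpha$ has
norm at most $e^{Ck/t^2}t^{2|\alpha|}=n^{o(1)}$. By eq.(\ref{eq:rep}), each
$\alpha\in\Lambda$ has a vector $g_\alpha$ with
\[
|g_\alpha|\le n^{-1/2+o(1)},\qquad
|\xi_{g_\alpha}(\beta)-\beta^\alpha|\le n^{-2}\quad(|\beta|\le t).
\]

\emph{Step 3: the determinant.} Choose $T=n^{1/2-o(1)}\le\sqrt n$ such that
$B:v\mapsto T\sum v_\alpha g_\alpha$ is a contraction from $\RR^\Lambda$ to
$\RR^n$. Let $Q=1+B^TK_IB$, so that $\Phi_I\ge\log\det Q$. By
eq.(\ref{eq:dual}) and Step 2,
\[
T\sup_E\Bigl|\sum v_\alpha\beta^\alpha\Bigr|\le\sup_E|\xi_{Bv}|+|v|
\le2n^{\delta/2}(v^TQv)^{1/2}.
\]
By Gram--Schmidt orthogonalization, $\det Q$ is the product over
$\alpha\in\Lambda$ of the minimum of $v^TQv$ among polynomials with leading
term $\beta^\alpha$. Hence eq.(\ref{eq:cheb}) gives
\[
\Phi_I\ge\sum_{\alpha\in\Lambda}\bigl((1-\delta-o(1))L-2t\,\tau\cdot\alpha\bigr)
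=\frac{(1-\delta)^{M+1}-o(1)}{\prod_j\tau_j}\,\Psi(t).
\]
Letting $\eta\to0$ proves both statements.
\end{proof}

\section{Single-Layer Learning at Growing Width}\label{sec:single}

We prove eq.(\ref{eq:order}) for $i=1$ and eq.(\ref{eq:G1}). Always
$\tr P\le H$. If $u=H/L^M>1$, the expected number of units with $|b_h|>R(u)$
is at most $L^M$. Subadditivity and Lemma~\ref{lem:upper}(a) then give
$\EE\tr P\le CL^M\omega(u)$. The upper bounds follow from
Lemma~\ref{lem:stein}. For the lower bounds there are three cases.

Suppose $H=o(L^M)$. Choose $t\to\infty$ so slowly that $t=o(L)$ and
$H\log(1+n)=o(\Psi(t))$. Let $I$ consist of all units except $h$. For a good
design, Lemma~\ref{lem:vol} forces $\mu(s_I\le\sqrt n)<e^{-Mt}$. Since $b_h$
is independent of $s_I$, eq.(\ref{eq:lev}) gives $\EE\tr P\sim H$. Applying
Lemma~\ref{lem:stein} to the span of the $\phi_{b_h}$ proves eq.(\ref{eq:G1}).

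Suppose $H\asymp L^M$. Apply the same argument to the first $H'$ units and use
the monotonicity of $P_I$. It gives $nG_1\ge cH'$, with $c$ independent of the
choice, for every sequence $H'=o(L^M)$. Therefore $\liminf nG_1/L^M>0$.

Suppose $u\to\infty$. Add one more independent unit. Exchangeability and
eq.(\ref{eq:lev}) give
\[
\EE\,\mu(s>1)\le\frac{2(\EE\tr P+1)}{H+1}\le\frac{C\omega(u)}u .
\]
By Markov's inequality, Lemma~\ref{lem:wide}(b) applies, and so
$nG_1\ge cd_1$.

\section{Hierarchical Learning at Growing Width}\label{sec:hier}

We now prove eq.(\ref{eq:order}) for $i=2$ and eq.(\ref{eq:G2}). The posterior
penalizes $\Phi$, whereas Lemma~\ref{lem:stein} involves $\tr P$. The first
task is to rule out a large number of eigenvalues of order one, which would
raise $\tr P$ at little cost in $\Phi$.

\subsection{The determinant controls the effective dimension}

We use the theorem of Ohsawa and Takegoshi \cite{OT} for extension from a
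point, as in \cite{D92}. If $\varphi$ is plurisubharmonic on a ball about $0$
in $\CC^M$ and $\varphi(0)>-\infty$, there is a holomorphic function $\psi$ on
the ball with $|\psi(0)|^2=e^{\varphi(0)}$ and
$\int|\psi|^2e^{-\varphi}\le C$. The constant depends only on the ball.

\begin{lemma}\label{lem:double}
Let the design be good and $b$ moderate.

(a) $\tr P\le C(1+\Phi/L)$.

(b) Fix $\eps\in(0,1)$. Let $H=n^{o(1)}$, $t\to\infty$ and $t=o(L)$. If
$|b_h|\le e^{-(1+\eps)t}$ on $I$ and $|b_h|\ge e^{-t}$ on $O$, then
\[
\tr P_O\le C_\eps\bigl(1+(\Phi_{I\cup O}-\Phi_I)/L\bigr).
\]
\end{lemma}

\begin{proof}
In (a), let $I$ be empty, let $O$ contain all units, and put $\eps=1/2$. Set
$c_1=1/(4C_1+4)$, $J=\lfloor c_1L\rfloor$ and $\delta=\eps c_1/2$. Take
$S\subset O$ as in eq.(\ref{eq:greedy}). Lemma~\ref{lem:upper}(a) gives
$|S|\le L^C$, so $|I\cup S|\le n^{o(1)}$.

For an integer $m$, let $U$ be the space of $g\in\RR^n$ such that $\xi_g$
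vanishes to order $Mm$ at $0$ and at $\pm b_h$ for all $h\in S$. As $\xi_g$ is
odd, $U$ has codimension at most $(Mm)^M(|S|+1)$. We show that, for a
sufficiently large constant $m$,
\begin{equation}\label{eq:goal}
|\xi_g(b_h)|\le1/H\qquad(g\in U,\ |g|=1,\ h\in O).
\end{equation}
This gives $\tr P_O\le{\rm codim}\,U+\tr(\Pi_UK_O)\le{\rm codim}\,U+1$, as
required.

Fix such a $g$ and $\beta=b_h$. If $|\beta|<e^{-J/2}$, the Schwarz lemma gives
$|\xi_g(\beta)|\le C\sqrt n(Ce^{-J/2})^m$, which suffices. Otherwise let $A$
act as $1/2$ on $\beta^\perp$ and as $1/(2\max(1,|\beta|))$ on $\beta$. For
$x$ in the cube and complex $\zeta$ with $|\zeta|<2\varrho$,
\[
|x\cdot A^{-1}\zeta|\le2|\zeta|(\sqrt M+|x\cdot\beta|)\le(1+|x\cdot\beta|)/2 .
\]
So $\Xi(\zeta)=\xi_g(\beta+A^{-1}\zeta)/(C\sqrt n)$ is holomorphic and bounded
by $1$ on this ball. We may assume $\Xi(0)\ne0$.

Apply the extension theorem with $\varphi=(2/m)\log|\Xi|\le0$. By the mean
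value inequality, after division by a constant we have $|\psi|\le1$ on
$|\zeta|<\varrho$ and $|\psi(0)|=c|\Xi(0)|^{1/m}$. The weight $e^{-\varphi}$
is not integrable near a zero of $\Xi$ of order at least $Mm$. Hence $\psi$
vanishes at all points $A(\pm b_{h'}-\beta)$, $h'\in S$, that lie in the ball.

Apply Lemma~\ref{lem:local} with $z_0=\beta$. Take $\kappa=0$ in (a) and
$\kappa=\lfloor J/(2t)\rfloor$ in (b). In both cases
\begin{align*}
|F(\beta)|&\ge n^{-o(1)}e^{-J/2}|\psi(0)|-e^{-J},\\
|F(b_{h'})|&\le n^{o(1)}e^{-(1+\eps)J/2}\qquad(h'\in I\cup S),
\end{align*}
where the second line uses (ii) on $I$ and (iii) on $S$. The measure $\nu$ is
supported in the cube, since $\|A\|\le1/2$. By eq.(\ref{eq:poly}) and
eq.(\ref{eq:rep}), $F$ differs negligibly on $|z|\le R_0$ from some $\xi_{g'}$
with $|g'|\le e^{C_1J}L^Cn^{-1/2}\le e^{-J}$. Since
$s_{I\cup S}(\beta)\le n^\delta$, eq.(\ref{eq:dual}) yields
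\[
|\psi(0)|\le n^{\delta/2+o(1)}e^{-\eps J/2}=n^{-\delta/2+o(1)}.
\]
Thus $|\xi_g(\beta)|\le n^{1/2-m\delta/2+o(1)}$, and eq.(\ref{eq:goal})
follows for large $m$.
\end{proof}

\subsection{An upper bound at every width}

Let the design be good, and let $\mathcal A$ be a set of moderate $b$ that
does not depend on $Y$. We claim that
\begin{equation}\label{eq:post}
\EE_Y\langle1_{\mathcal A}\rangle\le\frac{n^{o(1)}}{Z_0}
\int_{\mathcal A}e^{-(1-o(1))N\Phi/2}\,d\mu^H+\text{negligible}.
\end{equation}
By eq.(\ref{eq:Pi}), outside an event of negligible probability,
$Y^TPY\le Q:=L^C$ for all moderate $b$. In that case
$Y^TPY\le1+(1-1/Q)Y^TPY$. Moreover,
\[
\EE_Ye^{(1-1/Q)Y^TPY/2}=\det(1-(1-1/Q)P)^{-N/2}\le Q^{N\tr P/2},
\]
by convexity of $p\mapsto-\log(1-(1-1/Q)p)$ on $[0,1]$. By
Lemma~\ref{lem:double}(a), the right side is $e^{o(L+\Phi)}$. Substituting in
eq.(\ref{eq:lik}) proves the claim.

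By eq.(\ref{eq:Z0}) and eq.(\ref{eq:post}), there is a constant $C_2$ such
that, with probability at least $1-1/n$,
\begin{equation}\label{eq:typ}
\text{the design is good,\quad $b$ is moderate,\quad}\Phi\le C_2Ld_2 .
\end{equation}
An event of probability $O(1/n)$ contributes $o(1)$ to $\EE\tr P$. This is
because $\tr P\le L^C$ for moderate $b$, and the other $b$ have negligible
probability. Lemmas \ref{lem:double}(a) and \ref{lem:stein} now give
$nG_2(n)\le Cd_2$.

\subsection{Lower bounds at bounded and at large width}

Suppose $H$ is bounded. If all $|b_h|\le n^{-1/2}$, then $\Phi\le MH$. Hence
$Z_0\ge cn^{-MH/2}$. By eq.(\ref{eq:crude}), with probability at least $1/2$
some $\beta=b_h$ has $|\beta|\ge c'n^{-1/2}$. Let $r=\min(1,|\beta|)$, and let
$V=V_2$ be the space of linear functions. For a good design,
$|\phi_\beta|\le Cr\sqrt n$ and $|\Pi_V\phi_\beta|\ge cr\sqrt n$. The second
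bound follows from $z\tanh z\ge cz^2/\max(1,|\beta|)$ for
$|z|\le\sqrt M|\beta|$. Therefore
\[
\tr(\Pi_VP)\ge\frac{|\Pi_V\phi_\beta|^2}{1+|\phi_\beta|^2}\ge c,
\]
and Lemma~\ref{lem:stein} gives $nG_2\ge c$.

Suppose $u=H/L^{M+1}$ is bounded away from zero. Under eq.(\ref{eq:typ}),
eq.(\ref{eq:greedy}) provides a set $S$ with $|S|\le2C_2d_2\le H/2$ such that
all $b_h$ lie in $E_S=\{s_S\le\sqrt n\}$. There are at most $e^{CLd_2}$
choices of $S$. For each of them, the prior probability that $\mu(E_S)<v$ and
all remaining units lie in $E_S$ is at most $v^{H/2}$. By eq.(\ref{eq:Z0}) and
eq.(\ref{eq:crude}), with probability tending to one,
\[
\mu(s\le\sqrt n)\ge\mu(E_S)\ge\exp(-CLd_2/H).
\]
If $u$ is bounded, the right side is bounded below. If $u\to\infty$, it is at
least $1-C\omega(u)/u$. In both cases Lemma~\ref{lem:wide} gives
$nG_2\ge cd_2$.

\subsection{The exact leading constant}

It remains to prove eq.(\ref{eq:G2}), which also supplies the last case of
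eq.(\ref{eq:order}). Let $H\to\infty$ and $H=o(L^{M+1})$. Define $t$ by
$N\Psi(t)=2Ht$, that is,
\[
t=\frac L2\Bigl(\frac N{2\,(M+1)!\,H}\Bigr)^{\frac1{M+1}}.
\]
Then $t\to\infty$, $t=o(L)$ and $Ht/L\to\infty$. Write $D=D(t)$ and
$\Psi=\Psi(t)$. The right side of eq.(\ref{eq:G2}) equals $(M+1)Ht/L=ND/2$.
Restricting to $\max|b_h|\le e^{-t}$ and using Lemma~\ref{lem:upper}(b), we
get
\begin{equation}\label{eq:Zsharp}
Z_0\ge e^{-(M+1+o(1))Ht}.
\end{equation}

\begin{lemma}\label{lem:conc}
Fix $\eps\in(0,1/4)$ and $\eta>0$, and let
$I=\{h:|b_h|\le e^{-(1-\eps)t}\}$. With probability $1-O(1/n)$,
\[
(1-\eta)\Psi\le\Phi_I\le\Phi\le(1+\eta)\Psi .
\]
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. For disjoint sets $S,S'$ of at most
$C_2d_2/\delta=o(H)$ units each, put
\[
E=\{s_S\le n^\delta\},\qquad
E'=\{s_{S'}\le n^\delta\}\cap\{|\beta|>e^{-(1-\eps)t}\}.
\]
Define $\tau\ge0$ by $\max(\mu(E),\mu(E'))=e^{-M\tau t}$. For a given design,
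these objects depend only on the units in $S\cup S'$. Let $\mathcal A(S,S')$
be the set of moderate $b$ for which all units lie in $E\cup E'$ and
$M\tau+\Phi/\Psi\ge M+1+\delta$. Integrating first over the other $(1-o(1))H$
units gives
\[
\int_{\mathcal A(S,S')}e^{-(1-o(1))N\Phi/2}d\mu^H
\le2^He^{-(M+1+\delta-o(1))Ht}.
\]
There are at most $3^H$ pairs $(S,S')$. By eq.(\ref{eq:post}) and
eq.(\ref{eq:Zsharp}), the union of these sets has negligible probability.

Assume eq.(\ref{eq:typ}), and let $b$ lie outside this union. Apply the greedy
procedure separately to $I$ and to its complement, obtaining $S\subset I$ and
$S'\subset I^c$. All units lie in $E\cup E'$, and therefore
\[
M\tau+\Phi/\Psi<M+1+\delta .
\]
In particular $\tau\le3$. Lemma~\ref{lem:vol}, with $\max(\tau,1/8)t$ in place
of $t$, gives
\[
\Phi/\Psi\ge\bigl((1-\delta)^{M+1}-o(1)\bigr)\max(\tau,1/8)^{-M}.
\]
Since $8^M>M+2$, we have $\tau>1/8$ for small $\delta$. The function
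$M\tau+\tau^{-M}$ has its unique minimum $M+1$ at $\tau=1$. So both $\tau$ and
$\Phi/\Psi$ are as close to $1$ as we wish when $\delta$ is small and $n$ is
large.

If $\mu(E')=e^{-M\tau t}$, the second part of Lemma~\ref{lem:vol} would apply
with $\tau t$ and $\eps/2$. It would give $\Phi/\Psi\ge1+c_{\eps/2}/2$, which
is impossible for small $\delta$. Hence $\mu(E)=e^{-M\tau t}$, and the first
part gives $\Phi_I\ge\Phi_S\ge(1-\eta)\Psi$.
\end{proof}

We work on the event of Lemma~\ref{lem:conc} and eq.(\ref{eq:typ}), with
$\eta\le\eps$.

For the upper bound, let $O=\{h:|b_h|\ge e^{-(1-2\eps)t}\}$. Since
$(1+\eps)(1-2\eps)\le1-\eps$, Lemma~\ref{lem:double}(b) applies with
$(1-2\eps)t$ in place of $t$. Also $\Phi_{I\cup O}-\Phi_I\le2\eta\Psi$. Using
Lemma~\ref{lem:upper}(b) for the units outside $O$, we obtain
\[
\tr P\le\tr P_{O^c}+\tr P_O\le(1+o(1))(1-2\eps)^{-M}D+C_\eps(1+\eta D).
\]
Let $n\to\infty$, then $\eta\to0$, and then $\eps\to0$. Since $D\to\infty$,
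Lemma~\ref{lem:stein} gives $2nG_2\le(1+o(1))ND$.

For the lower bound, apply eq.(\ref{eq:eig}) to $K_I$ with $(1-\eps)t$ in
place of $t$. The differences
$\log(1+\bar\lambda_\alpha)-\log(1+\lambda_\alpha)$ are nonnegative, and their
sum is at most $C\eps\Psi$. At least $(1-C\sqrt\eps)D$ indices satisfy
$2t|\alpha|\le(1-\sqrt\eps)L$, and for these
$\log(1+\bar\lambda_\alpha)\ge\sqrt\eps L$. At most $C\sqrt\eps D$ of them can
have $\log(1+\lambda_\alpha)\le\sqrt\eps L/2$. Therefore
$\tr P_I\ge(1-C\sqrt\eps)D$.

Let $V=V_k$ with $k=\lceil L/(2(1-2\eps)t)\rceil$. Then
$\dim V\le(1+C\eps)D$, and eq.(\ref{eq:tail}) gives
$\tr(\Pi_{V^\perp}K_I)=o(1)$. It follows that
\[
\tr(\Pi_VP)\ge\tr(\Pi_VP_I)\ge(1-C\sqrt\eps)D-o(1).
\]
Lemma~\ref{lem:stein} and $\eps\to0$ give $2nG_2\ge(1-o(1))ND$. This proves
eq.(\ref{eq:G2}) and completes the proof of Theorem~\ref{thm}.

\section{Discussion}

First, the theorem gives the sample size needed for the fixed-model
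asymptotics. For a wide network, the order $H/n$ for single-layer learning
requires $\log n\ge cH^{1/M}$. The order $H^{M/(M+1)}/n$ for hierarchical
learning requires $\log n\ge cH^{1/(M+1)}$. Thus the condition $H\ll n$ in
\cite{W26} cannot be read as $H=o(n)$. For example, if $H\asymp\sqrt n$ and
$M\ge2$, both errors have order $(\log n)^{(3M-1)/2}/n$.

Second, the proof explains why the advantage of hierarchical learning ends.
Shrinking all input weights by a constant factor costs order $H$ in log prior
mass, whereas bounded weights already have $\Phi=O(L^{M+1})$. Once $H$ exceeds
$L^{M+1}$, the collapse toward the singularity at the origin no longer pays
for itself. The remaining difference between the two methods is in the
argument of the slowly growing function $\omega$.

Third, some questions remain open here. The dimensions $M,N$ are fixed, and
the target and the priors are those of \cite{W26}. Outside the ranges of
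eq.(\ref{eq:G1}) and eq.(\ref{eq:G2}), we have determined the order of the
errors but not their leading constants.

\section{Conclusion}

We determined the order of both generalization errors at every width up to a
power of the sample size, and their leading constants for diverging widths
below the respective thresholds. For the zero target, learning the input
weights improves the error by a factor of order at most $(\log n)^{M/(M+1)}$.
This factor is reached at width $(\log n)^M$, and it falls to a constant at
widths above $(\log n)^{M+1+\eps}$.

\end{document}
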